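# The Exact Estimation Error of the LAD Fused Lasso Signal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least absolute deviations fused lasso signal approximator (LAD-FLSA) estimates a sparse and blocky signal from observations with heavy-tailed errors. Existing theory gives upper bounds on its error, with unspecified constants or extra logarithmic factors. We determine the error to first order, as an explicit function of the signal and of both tuning parameters. The number of blocks may diverge, the jumps may tend to zero, and no moments are assumed. For a fixed step function with $J_0$ blocks, the squared error under optimal tuning is asymptotic to $(J_0-1)\log n/\{4f(0)^2\}$, where $f$ is the error density. For $K_0$ nonzero blocks of a common length it is asymptotic to $2K_0\log(n/K_0)/\{4f(0)^2\}$. When these blocks are short and the errors are Laplace, the LAD-FLSA is asymptotically minimax, including the constant. We also give a finite-sample bound for arbitrary signals.

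## 1 Introduction

Copy number profiles and many other ordered measurements are constant over long stretches, vanish on most of them, and are recorded with occasional gross errors. They are commonly modelled as
$$y_i=\mu_i^0+\varepsilon_i,\qquad i=1,\dots,n,$$
with a blocky and sparse vector $\mu^0$. Combining the absolute loss with the fused lasso penalty of Tibshirani et al. (2005) gives the LAD-FLSA,
$$\hat\mu\in\arg\min_{\mu\in\mathbb R^n}\Big\{\sum_{i=1}^n|y_i-\mu_i|+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=2}^n|\mu_i-\mu_{i-1}|\Big\}.\tag{1}$$
Theorem 1 of Gao (2021) states a bound of order $\Lambda_n\log n$ for $\|\hat\mu-\mu^0\|_2^2$. Here $\Lambda_n$ is an upper bound on the numbers of true and fitted blocks.

The least squares version of (1) has been studied by Rinaldo (2009) and, for $\lambda_1=0$, by Lin et al. (2017), Fan and Guan (2018) and Guntuboyina et al. (2020), among others. For that version, Ghoshal, Goswami and Chatterjee (2027) found the limit law of a single coordinate when $\lambda_1=0$ and $\lambda_2=c\sqrt n$.

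For the absolute and quantile losses, the strongest results we know concern $\lambda_1=0$. Madrid Padilla and Chatterjee (2022) obtained near-parametric rates in a Huber loss under a minimum length condition. Zhang and Chatterjee (2023) proved elementwise bounds containing iterated logarithms. Ghoshal and Chatterjee (2026) gave a minmax formula for the fitted values and local rates for Hölder signals. These error bounds are one-sided. They do not identify the leading constant or show what the lasso penalty contributes.

We ask how large the error of (1) actually is, and how small tuning can make it. Our contributions are the following.

- We bound the risk for every $n$ and every signal, in terms of the true blocks only. For $J_0$ blocks of comparable length the bound is of order $J_0\log(en/J_0)$ (Theorem 1).
- Our main result is an explicit quantity $R_n$ such that the squared error divided by $R_n/\{4f(0)^2\}$ tends to one (Theorem 2).
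- We minimize the risk over all $(\lambda_1,\lambda_2)$ for step functions and for sparse signals. For sparse signals, the lasso penalty can reduce it from a power of $n$ to a logarithm (Corollaries 1 and 2).
- We prove exact asymptotic minimaxity over a class of sparse blocky signals (Theorem 3).

Section 2 fixes notation, Section 3 gives the error bound and the exact formula, and Section 4 treats tuning. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Let $\mu^0$ have $J_0\ge2$ maximal constant blocks $\mathcal B_j$, with lengths $b_j$ and levels $\nu_j$. Write $j'\sim j$ when $|j-j'|=1$. We use the following notation.

- (I) $b_{\min}=\min_jb_j$, $a_{jj'}=|\nu_j-\nu_{j'}|$ and $a_n=\min_{j'\sim j}a_{jj'}$.
- (II) $\rho_n=\min\{|\nu_j|:\nu_j\ne0\}$, and $s$ is the number of nonzero coordinates of $\mu^0$.
- (III) $\mathcal E$ is the set of blocks that lie above all their neighbours or below all of them.
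- (IV) $m_j=(\lambda_2/b_j)\sum_{j'\sim j}\operatorname{sgn}(\nu_{j'}-\nu_j)$ and $\ell_j=\min(b_j,\lambda_1^{-2})$.
- (V) For $\lambda_1<1$, $\theta_n$ is the largest root of $\log\cosh\theta=\lambda_1\theta$, and $\omega_n=2\lambda_2\theta_n$. Thus $\omega_n\ge4\lambda_1\lambda_2$, and $\omega_n=4\lambda_1\lambda_2\{1+O(\lambda_1^2)\}$ as $\lambda_1\to0$.
- (VI) $D(w)=\int_w^\infty z(e^z-1)^{-1}dz$. Thus $D(0)=\pi^2/6$ and $e^{-w}\le D(w)\asymp(1+w)e^{-w}$ for $w\ge0$.

All results hold for every measurable choice of minimizer in (1). The signal and the tuning parameters are deterministic and may depend on $n$. We consider the losses
$$Q_n=\|\hat\mu-\mu^0\|_2^2,\qquad T_n=\sum_{i=1}^n\min\{(\hat\mu_i-\mu_i^0)^2,1\}.$$
For very heavy tails $EQ_n$ is infinite. We therefore study $T_n$ in expectation and $Q_n$ in probability.

## 3 Estimation error of LAD-FLSA estimators

We impose the error condition of Gao (2021).

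- **(A1)** The errors are i.i.d. with a fixed distribution function $F$ and median zero. They have a density $f$ that is continuous and positive near zero.

Put $\sigma=1/\{2f(0)\}$ and $H_n=\sum_{j<J_0}E\min(\varepsilon_1^2,a_{j,j+1}^2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $F$.

We analyse $\hat\mu$ one level at a time. For $t\in\mathbb R$ let
$$x_i=x_i(t)=2I(y_i>t)-1-\lambda_1\{2I(t\ge0)-1\}.$$
With $[\,\cdot\,]$ denoting projection onto $[-\lambda_2,\lambda_2]$, define
$$U_0=V_{n+1}=0,\quad U_i=[U_{i-1}+x_i],\quad V_i=[V_{i+1}+x_i],\quad W_i=U_{i-1}+x_i+V_{i+1}.$$

**Lemma 1.** *There are $\zeta_0,\dots,\zeta_n\in[-\lambda_2,\lambda_2]$ with $\zeta_0=\zeta_n=0$, with $|\zeta_i-\zeta_{i-1}|\le1+\lambda_1$, and with $\zeta_i=\lambda_2\operatorname{sgn}(\hat\mu_i-\hat\mu_{i+1})$ whenever $\hat\mu_i\ne\hat\mu_{i+1}$, such that the following holds for all $i$ and $t$. If $\hat\mu_i>t$, then*
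$$\zeta_i-\zeta_{i-1}\le x_i,\qquad \zeta_{i-1}\le U_{i-1},\qquad -\zeta_i\le V_{i+1}.$$
*If $\hat\mu_i\le t$, the three inequalities are reversed. In particular, $\{W_i>0\}\subseteq\{\hat\mu_i>t\}\subseteq\{W_i\ge0\}$.*

Apart from ties, the law of $\hat\mu_i$ is thus determined by two independent reflected random walks with bounded steps. Recursions of this kind are familiar from dynamic programming for the fused lasso (Johnson, 2013) and from the random field Ising chain (Collin, Giacomin and Hu, 2024).

**Theorem 1.** *Assume (A1), $0\le\lambda_1\le1$ and $\lambda_2>0$. Then $ET_n\le C\,\mathcal U_n$, where*
$$\mathcal U_n=J_0\log\frac{en}{J_0}+s\lambda_1^2+\lambda_2^2\sum_{j\in\mathcal E}\frac1{b_j}+\frac{s+(n-s)(1+4\lambda_1\lambda_2)e^{-4\lambda_1\lambda_2}}{\lambda_2^2}.$$
*If also $\lambda_1+\lambda_2/b_{\min}\le c$, there is an event $\Omega$ with $P(\Omega^c)\le2ne^{-c\lambda_2}$ and $E(Q_nI_\Omega)\le C(\mathcal U_n+H_n)$.*

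Suppose the blocks in $\mathcal E$ have length at least a constant times $n/J_0$. Then $\lambda_1=0$ and $\lambda_2=(n/J_0)^{1/2}$ give $ET_n=O\{J_0\log(en/J_0)\}$, with no further logarithm.

For the exact formula we consider two more conditions.

- **(B)** $\epsilon_n:=\lambda_1+1/\lambda_2+\lambda_2/b_{\min}=o(1\wedge a_n\wedge\rho_n)$.
- **(C)** $\lambda_2/\log n\to\infty$, and either $J_0$ is bounded or $H_n=o(R_n)$, with $R_n$ defined below.

Condition (B) says that the shrinkage and the fluctuations inside a block are small compared with the jumps and the nonzero levels. Under (B), the requirement $H_n=o(R_n)$ holds whenever the jumps are bounded or $E\varepsilon_1^2<\infty$.

Define $R_n=\sum_jR_{nj}$ by
$$R_{nj}=\sum_{j'\sim j}\log\big\{(1\wedge a_{jj'})\sqrt{\ell_j}\big\}+\begin{cases}b_j(m_j-\lambda_1\operatorname{sgn}\nu_j)^2+\dfrac{\pi^2b_j}{24\lambda_2^2},&\nu_j\ne0,\\[2ex] b_j(|m_j|-\lambda_1)_+^2+\dfrac{b_jD(\omega_n)}{4\lambda_2^2},&\nu_j=0.\end{cases}\tag{2}$$

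**Theorem 2.** *Under (A1) and (B),*
$$E\Big|\frac{T_n}{\sigma^2R_n}-1\Big|\to0.$$
*If (C) also holds, then $\|\hat\mu-\mu^0\|_2^2/(\sigma^2R_n)\to1$ in probability.*

The three terms in (2) are the cost of the boundary layers at the jumps, the squared bias, and the fluctuation inside the block. The lasso penalty adds bias on nonzero blocks. On zero blocks it damps the fluctuation exponentially in $\lambda_1\lambda_2$. The error law enters only through $f(0)$.

## 4 Optimal tuning of LAD-FLSA

The infima in this section are over all $\lambda_1,\lambda_2\ge0$, without assuming (B). Since $Q_n\ge T_n$, the lower bounds also apply to $EQ_n$.

### 4.1 Step functions

**Corollary 1.** *Assume (A1). Let $\mu_i^0=\mu(i/n)$, where $\mu$ is a fixed step function with $J_0\ge2$ pieces of positive length. Then*
$$\inf_{\lambda_1,\lambda_2}ET_n\sim\sigma^2(J_0-1)\log n.$$
*A tuning sequence attains this value asymptotically if and only if $n\lambda_1^2+n/\lambda_2^2+\lambda_2^2/n=o(\log n)$. In that case $Q_n/\log n\to\sigma^2(J_0-1)$ in probability.*

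The factor $\log n$ in the bound of Gao (2021) therefore cannot be removed by any choice of tuning sequence.

### 4.2 Sparse signals

Let $\Theta(K_0,b)$ consist of the signals with $2K_0+1$ blocks that are alternately zero and nonzero, starting with zero. The nonzero blocks have length $b$ and arbitrary levels, and the zero blocks have length at least $b$. Put
$$L_n=\log\frac n{K_0b},\qquad\lambda_1^*=\Big(\frac{L_n}{2b}\Big)^{1/2},\qquad\lambda_2^*=\Big(\frac{bL_n}8\Big)^{1/2}.\tag{3}$$

**Corollary 2.** *Assume (A1). Let $\mu^0\in\Theta(K_0,b)$, with $\liminf\rho_n>0$ and $\log(n/K_0)=o(b)$. Then*
$$\inf_{\lambda_1,\lambda_2}ET_n\sim2\sigma^2K_0\log(n/K_0),$$
*and (3) attains this value asymptotically. If also $b/\log^2n\to\infty$ and $H_n=O(K_0)$, then $Q_n$ under (3) has the same asymptotic value in probability. In contrast, for $\lambda_1=0$ and any sequence $\lambda_2$, the risk $ET_n$ is at least of order $\min\{K_0b,(nK_0/b)^{1/2}\}$.*

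The optimal risk does not depend on $b$ to first order. For one nonzero block of length $\sqrt n$ it is $2\sigma^2\log n$, while the fusion penalty alone gives at least order $n^{1/4}$.

**Theorem 3.** *Suppose $\log b=o(L_n)$ and $L_n=o(b)$. Under (A1), the tuning (3) gives*
$$\sup_{\mu^0\in\Theta(K_0,b)}ET_n\le\{2+o(1)\}\sigma^2K_0L_n.$$
*If $f(x)=e^{-|x|/\sigma}/(2\sigma)$, every estimator has maximum risk at least $\{2-o(1)\}\sigma^2K_0L_n$ over $\Theta(K_0,b)$ in the same loss.*

### 4.3 Additional remarks

*Remark 1.* In Theorem 1 of Gao (2021), the threshold for $n^{-1/2}\|\hat\mu-\mu^0\|_2$ is at least a constant times $\lambda_2+(\Lambda_n/n)^{1/2}$. The dimension bound used there gives $\Lambda_n\ge n/\lambda_2$, so this threshold, read literally, stays away from zero. We do not use that theorem, and we need no bound on the number of fitted blocks.

*Remark 2.* Two ingredients of (2) have Brownian precedents. The constant $\pi^2/24$, and the law behind the function $G$ in Lemma 3, were found for the Brownian taut string by Lifshits and Podchishchailov (2024). The logarithmic term corresponds to the energy of the concave majorant of Brownian motion (Groeneboom, 1983; Lifshits and Nikitin, 2023). Lemma 3 works directly with the discrete walks, because zero blocks require a small relative error far out in the tail.

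## 5 Concluding remarks

Formula (2) describes the estimation error of the LAD-FLSA to first order throughout the range (B). It yields the best tuning for step functions and for sparse signals with a common block length. Outside (B), Theorem 1 gives an upper bound only. The optimal parameters depend on the block lengths, and we have not analysed data-driven choices or the selection of jumps.

## Appendix

Write $\lambda=\lambda_2$, $\psi=2F-1$ and $e_i=\psi(\hat\mu_i-\mu_i^0)$. By (A1), $|\psi(u)|\asymp|u|\wedge1$, and $\psi(u)\sim u/\sigma$ as $u\to0$. For $0\le v<1$ let $u(v)=\max\{u:\psi(u)=v\}$. Then $e_i>v$ if and only if $\hat\mu_i>\mu_i^0+u(v)$.

Put $\alpha_j=-\lambda_1$ if $\nu_j<0$, and $\alpha_j=\lambda_1$ otherwise. Statements about negative errors follow from those about positive errors by changing the signs of $y$, $\mu^0$ and $\hat\mu$. We call this *reflection*.

Let $S_q$ be the partial sums of independent steps, each with range of length at most 2 and mean at most $-d\le0$. By Hoeffding's lemma, $e^{2dS_q}$ and $e^{dS_q+qd^2/2}$ are supermartingales. Hence, for $z\ge0$,
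$$P(\max_qS_q\ge z)\le e^{-2dz},\qquad P(S_q\ge0\text{ for some }q\ge k)\le e^{-kd^2/2}.\tag{4}$$
The largest sum over an interval containing a given site is at most the sum of two independent maxima of the first kind. So
$$P(\text{some interval containing the site has sum}\ge z)\le(1+2dz)e^{-2dz}.\tag{5}$$

### Proof of Lemma 1

Let $\phi_i(z)=|y_i-z|+\lambda_1|z|$, so that $x_i(t)=-\phi_i'(t+)$. The Karush–Kuhn–Tucker conditions give $\zeta$ with the listed properties and $\zeta_i-\zeta_{i-1}\in-\partial\phi_i(\hat\mu_i)$. The first inequality and its reverse follow from convexity.

We show by induction that $\hat\mu_{i+1}>t$ implies $\zeta_i\le U_i$. This is clear for $i=0$. If $\hat\mu_i\le t$, then $\zeta_i=-\lambda\le U_i$. Otherwise $\zeta_i\le\min(\lambda,U_{i-1}+x_i)\le U_i$. The reversed inequality and the inequalities for $V$ are proved in the same way. Adding the three inequalities gives the last claim. $\square$

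We often use the following consequence. If $\hat\mu>t$ on $I=[p,q]$, then
$$\sum_{i\in I}x_i\ge\zeta_q-\zeta_{p-1}.\tag{6}$$
An end of $I$ at which $\hat\mu$ crosses $t$ contributes $\lambda$ to the right side. An end of the sample contributes $0$, and any other end contributes at least $-\lambda$.

### Proof of Theorem 1

*The truncated loss.* We use the four-case decomposition of Zhang and Chatterjee (2023), with (4) and (5) in place of a law of the iterated logarithm.

Let $M_j\supseteq\mathcal B_j$ be the maximal interval on which $\mu^0\le\nu_j$, and let $\gamma_j=2\lambda/|M_j|$. Take $v=(\gamma_j-\alpha_j)_++w<1$ with $w>0$, and $t=\nu_j+u(v)$. The steps in $M_j$ have mean at most $-d$, where $d=v+\alpha_j=w+\max(\gamma_j,\alpha_j)$.

Let $i$ be the $k$th site of $\mathcal B_j$ from the left and the $k'$th from the right. If $e_i>v$, consider the maximal interval in $M_j$ that contains $i$ and on which $\hat\mu>t$. By (6), its sum is at least $2\lambda$, $0$ or $-2\lambda$, according as it reaches zero, one or two ends of $M_j$. By (4), (5) and Hoeffding's inequality,
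$$P(e_i>v)\le(1+4\lambda d)e^{-4\lambda d}+e^{-kd^2/2}+e^{-k'd^2/2}+e^{-|M_j|w^2/2}.$$
Integrate against $2w\,dw$, use $d\ge w+(\alpha_j)_+$, and sum over sites. This gives
$$E\sum_j\sum_{i\in\mathcal B_j}\{e_i-(\gamma_j-\alpha_j)_+\}_+^2\le C\mathcal V_n,\tag{7}$$
where
$$\mathcal V_n=\sum_{\nu_j\ne0}\log(eb_j)+\sum_{\nu_j=0}\log(e\ell_j)+\frac{s+(n-s)(1+4\lambda_1\lambda)e^{-4\lambda_1\lambda}}{\lambda^2}.$$
By Jensen's inequality, $\mathcal V_n\le\mathcal U_n$. Also $\sum_jb_j(\gamma_j-\alpha_j)_+^2\le2s\lambda_1^2+8\lambda^2\sum_jb_j/|M_j|^2$.

Assign each block $j$ to a local minimum $j_0$ reached from it by moving downhill in one direction. Then $|M_j|$ is at least the total length of the blocks from $j_0$ to $j$. By telescoping, the blocks assigned to $j_0$ from either side contribute at most $1/b_{j_0}$ to the last sum. That sum is therefore at most $3\sum_{j\in\mathcal E}1/b_j$. Reflection and $T_n\le C\sum e_i^2$ prove the first claim.

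*Large errors.* Let $\kappa=\frac12\min\{\psi(1),-\psi(-1)\}$, and assume $\lambda_1+\lambda/b_{\min}\le\kappa/4$. Let $\Omega$ be the event that $\sum_I\{2I(\varepsilon_i>1)-1\}<-\kappa|I|$ for every interval $I$ with $|I|\ge\lambda/2$, and that the same holds for $-\varepsilon$. By (4), $P(\Omega^c)\le2ne^{-\kappa^2\lambda/4}$.

Work on $\Omega$, and let $t=\nu_j+u$ with $u\ge1$. Let $M$ be the union of $\mathcal B_j$ and those of its neighbours whose level is at most $t-1$. Every interval in $M$ has $\sum x_i<\lambda$, and every such interval of length at least $b_{\min}$ has $\sum x_i<-2\lambda$.

Suppose $i\in\mathcal B_j$ and $\hat\mu_i>t$. Let $I\ni i$ be the maximal interval in $M$ on which $\hat\mu>t$. By (6), $I$ contains no whole block, and it must reach an end of $M$ that is not an end of the sample. So $I\subset\mathcal B_j$ abuts a neighbour $j'$ with $u<a_{jj'}+1$, and $\sum_Ix_i\ge0$. Hence $|I|\le\Gamma(u)$, where
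$$\Gamma(u)=\max\Big\{q\ge0:\sum_{k\le q}\big(2I(\varepsilon'_k>u)-1+\kappa/2\big)\ge0\Big\}.$$
Here $\varepsilon'_k$ are the errors read inward from that end, extended to an infinite i.i.d. sequence.

A nonnegative sum of $q\ge1$ such terms requires some $\varepsilon_k'>u$, with the other $q-1$ terms adding up to at least $-2$. Its probability is at most $Cqe^{-cq}P(\varepsilon_1>u)$. Thus $E\Gamma(u)\le CP(\varepsilon_1>u)$.

Now $Q_n-T_n=\int_1^\infty2u\,\#\{i:|\hat\mu_i-\mu_i^0|>u\}\,du$. On $\Omega$ this is at most a sum of $2(J_0-1)$ variables of the form $\int_1^{a_{jj'}+1}2u\Gamma(u)\,du$, for $\varepsilon$ or for $-\varepsilon$. Therefore
$$E\{(Q_n-T_n)I_\Omega\}\le C(J_0+H_n),\tag{8}$$
which proves the second claim. $\square$

The variable $\Gamma(u)$ is at most $\Gamma(1)<\infty$ and vanishes for large $u$. So $\int_1^\infty2u\Gamma(u)\,du$ is almost surely finite, with a law that does not depend on $n$. It follows that
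$$(Q_n-T_n)I_\Omega=O_P(1)\quad\text{if }J_0\text{ is bounded}.\tag{9}$$

### Two lemmas for Theorem 2

Fix a block and drop its index. Number its sites $k=1,\dots,b$, and put $k'=b+1-k$ and $r=\lambda\wedge\sqrt b$. From now on, $U_0$ and $V_{b+1}$ denote the values with which the two walks enter this block.

**Lemma 2.** *Fix $t$, and let the steps in the block have mean $-d$. For $\eta_{\rm L},\eta_{\rm R}\in\{-1,0,1\}$ put*
$$m=(\eta_{\rm L}+\eta_{\rm R})\lambda/b,\qquad\Delta=(U_0-\eta_{\rm L}\lambda)_++(V_{b+1}-\eta_{\rm R}\lambda)_+.$$
*Suppose that $d\ge m$ and that $P(\Delta\ge z)\le Ce^{-c(d_++b^{-1/2})z}$ for $z\ge0$. Then, with new constants,*
$$P(\hat\mu_k>t)\le I(\eta_{\rm L}=1)e^{-kd^2/2}+I(\eta_{\rm R}=1)e^{-k'd^2/2}+Ce^{-cr(d-m)}.$$
*The same statement holds for $P(\hat\mu_k\le t)$ after changing the signs of $U_0,V_{b+1},\eta_{\rm L},\eta_{\rm R},d$ and $m$.*

*Proof.* Let $I\ni k$ be the maximal interval in the block on which $\hat\mu>t$. Apply (6), using $\zeta_0\le U_0$ if $I$ reaches the left end and $-\zeta_b\le V_{b+1}$ if it reaches the right end. Let $\Xi=2\max_{q\le b}|\sum_{i\le q}(x_i+d)|$. Hoeffding's maximal inequality gives $P(\Xi+\Delta\ge z)\le Ce^{-cz/\sqrt b}$.

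If $I$ reaches exactly one end and that end has $\eta=1$, then $d\ge m\ge0$ and $\sum_Ix_i\ge0$. By (4), this gives the first two terms.

If $I$ is the whole block, then $\sum_Ix_i+\Delta\ge-bm$, so $\Xi+\Delta\ge b(d-m)$.

In all remaining cases $\sum_Ix_i+\Delta\ge\max(\lambda,-bm)$. For $d\le0$ this again implies $\Xi+\Delta\ge b(d-m)$. For $d>0$ it implies $\Xi+\Delta\ge b(-m)_+$, so its probability is at most $Ce^{-c\sqrt b(-m)_+}$. By (5), its probability is also at most
$$P(\Delta\ge\lambda/2)+(1+\lambda d)e^{-\lambda d}\le Ce^{-c\lambda d}.$$
The geometric mean of these two bounds is at most $Ce^{-cr(d-m)}$. The last assertion follows in the same way from the reversed inequalities of Lemma 1. $\square$

The next lemma concerns steps $x_i=2I\{\varepsilon_i>u(v)\}-1-\alpha$, with mean $-d=-(v+\alpha)$. For $\theta\neq0$, the equation $Ee^{\theta x_i}=1$ reads
$$v=(\cosh\theta-e^{\alpha\theta})/\sinh\theta.$$
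The right side is analytic near $(\theta,\alpha)=(0,0)$. It equals $-\alpha$ at $\theta=0$, and its $\theta$-derivative at the origin is $1/2$. The implicit function theorem gives a smooth solution $\theta(v,\alpha)$ such that, as $v,\alpha\to0$,
$$\theta(v,\alpha)=\{2+o(1)\}d,\qquad\theta(v,\alpha)=\theta(0,\alpha)+\{2+o(1)\}v.\tag{10}$$
Moreover $\theta(0,\pm\lambda_1)=\pm\theta_n$. Let
$$G(w)=-\frac d{dw}\,\frac w{e^w-1}.$$
This function is positive and decreasing, and $G(w)\asymp(1+w)e^{-w}$ for $w\ge0$. Integration by parts gives $\int_0^\infty wG(\omega+w)\,dw=D(\omega)$.

**Lemma 3.** *Let $N=\lceil A\lambda^2\rceil$. Let $U$ and $V$ be independent values of the projected walk after $N$ such steps, from any fixed starting points in $[-\lambda,\lambda]$. Let $x$ be a further independent step. If $A,\lambda\to\infty$ and $v,\alpha\to0$, then both $P(U+x+V>0)$ and $P(U+x+V\ge0)$ equal $\{1+o(1)\}G(2\lambda\theta)$, where $\theta=\theta(v,\alpha)$.*

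*Proof.* We use the duality between reflecting and absorbing barriers (Siegmund, 1976). Fix $z\in(-\lambda,\lambda]$, and let $S_q$ be the partial sums of the steps in reverse order, continued indefinitely. Unroll the recursion for $U$. If $S$ leaves $[z-\lambda,z+\lambda)$ by time $N$, then $U\ge z$ exactly when it leaves at the top. So $P(U\ge z)$ differs from the probability $p(z)$ of leaving at the top by at most $\delta=P(|S_N|\le2\lambda)$.

Let $X$ and $X'$ be independent, with density proportional to $e^{-\theta z}$ on $[-\lambda,\lambda]$. Apply optional stopping to the martingale $(e^{\theta S_q}-1)/\theta$, read as $S_q$ when $\theta=0$. The overshoot is at most 2, so
$$P(X\ge z+2)\le p(z)\le P(X\ge z-2).$$
Consequently $P(U\ge z)$ lies between $P(X\ge z+2)-\delta$ and $P(X\ge z-2)+\delta$ for every real $z$. Both probabilities in the lemma thus lie between $P(X+X'\ge7)-2\delta$ and $P(X+X'\ge-7)+2\delta$.

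The density of $X+X'$ is proportional to $(2\lambda-|z|)_+e^{-\theta z}$. Integration gives $P(X+X'\ge0)=G(2\lambda\theta)$. The density varies by a bounded factor on $[-7,\lambda\wedge|\theta|^{-1}]$, so
$$P(|X+X'|\le7)\le C(|\theta|+1/\lambda)\,G(2\lambda\theta).$$

It remains to show that $\delta=o\{G(2\lambda\theta)\}$. If $\lambda d\le1$, then $G(2\lambda\theta)\ge G(5)$, while the bound $C/\sqrt N$ on binomial point probabilities gives $\delta\le C/\sqrt A$. If $\lambda d>1$, then $G(2\lambda\theta)\ge ce^{-5\lambda d}$, while Hoeffding's inequality gives $\delta\le e^{-Nd^2/8}\le e^{-A\lambda d/8}$. $\square$

### Proof of Theorem 2

Take an arbitrary sequence of blocks $j=j_n$, and write $R=R_{nj}$. Write $Z\approx Z'$ when $E|Z-Z'|=o(R)$. We show that $\sum_ke_k^2\approx R$. Since the sequence is arbitrary, this estimate is uniform over blocks and can be summed.

Let $\eta_{\rm L}$ be $1$, $0$ or $-1$ according as the left neighbour is higher, absent or lower, and define $\eta_{\rm R}$ similarly. Then the $m$ of Lemma 2 equals $m_j$. Passing to subsequences, we assume that these signs and the sign of $\nu$ are constant. We also assume that $b/\lambda^2$ is either bounded (Case I) or tends to infinity (Case II). Put
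$$\bar a=1\wedge a_n\wedge\rho_n,\qquad h=\lambda_1+1/\lambda+|m|+b^{-1/2}\le3\epsilon_n.$$
We have $R\ge\log(\bar a/\epsilon_n)\to\infty$. Choose $A=A_n\to\infty$ with $A^6\le\log(\bar a/\epsilon_n)$, and also $A^6\le b/\lambda^2$ in Case II. With $Y_k=\min\{(e_k)_+,Ah\}$,
$$\sum_k(e_k)_+^2=\sum_kY_k^2+\int_{Ah}^12v\,\#\{k:e_k>v\}\,dv.\tag{11}$$
Throughout, the level is $t=\nu+u(v)$.

**Step 1: the neighbours.** The neighbouring blocks act only through the entering values, as in the least squares analysis of Ghoshal, Goswami and Chatterjee (2027).

Suppose the left neighbour has length $b'$ and steps of mean $-d'$, with $b'd'\ge4\lambda$. Let $S_q$ be the sum of its last $q$ steps. Then $U_0\le\max(-\lambda+\max_{0\le q\le b'}S_q,\ \lambda+S_{b'})$. By (4) and Hoeffding's inequality,
$$P(U_0+\lambda\ge z)\le e^{-2d'z}+e^{-(z+b'd'/2)^2/(2b')}\le2e^{-d'z}.$$
If the mean is $+d'$, the same bound holds for $\lambda-U_0$.

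Let $a$ be the size of the jump. The mean step in a neighbour of level $\nu'$ is $-\psi(t-\nu')\pm\lambda_1$. So (B) gives the following for large $n$.

- (a) If the neighbour is lower, or if it is higher and $u(v)\ge2a$, then $P(U_0+\lambda\ge z)\le2e^{-c(v+\bar a)z}$.
- (b) If it is higher and $u(v)\le a/2$, then $P(\lambda-U_0\ge z)\le2e^{-c(1\wedge a)z}$.

The same holds on the right. By (a), the condition on $\Delta$ in Lemma 2 is satisfied for every $v\in[0,1)$. It remains satisfied if $\eta=1$ is replaced by $\eta=-1$ on a side where $u(v)\ge2a$. By (b), the condition for the reversed statement is satisfied for $v\le h$.

**Step 2: the boundary layers.** Let $a_{\rm L}$ and $a_{\rm R}$ be the two jump sizes, truncated at 1. For $v\ge Ah$ we have $d\ge v/2$ and $d-m\ge v/2$. Step 1 and Lemma 2 give
$$P(e_k>v)\le I(\eta_{\rm L}=1,\,v\le Ca_{\rm L})e^{-kv^2/8}+I(\eta_{\rm R}=1,\,v\le Ca_{\rm R})e^{-k'v^2/8}+Ce^{-crv}.\tag{12}$$
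The last term contributes to the expectation of (11) at most
$$Cb\int_{Ah}^\infty ve^{-crv}\,dv\le Cbr^{-2}e^{-cArh}=o(R).\tag{13}$$
Indeed, if $r=\sqrt b$ the bound is $o(1)$. If $r=\lambda$, then $rh\ge1+\lambda\lambda_1$ and $R\ge cb\lambda^{-2}e^{-5\lambda\lambda_1}$.

Suppose $\eta_{\rm L}=1$. Put $\mathcal I=[Ah,a_{\rm L}/A]$ and $n_v=\lceil\sqrt A/v^2\rceil$, so that $n_v<b/2$ on $\mathcal I$. Outside the region $\{(k,v):v\in\mathcal I,\ k\le n_v\}$, the first term of (12) contributes
$$O(\log A)+O\{e^{-\sqrt A/8}\log(a_{\rm L}/h)\}=o(R).$$
The corresponding region at the right end is disjoint from this one. It therefore suffices to evaluate
$$\int_{\mathcal I}2X(v)\,\frac{dv}v,\qquad X(v)=v^2\,\#\{k\le n_v:e_k>v\}.$$
By (12), Minkowski's inequality and $rv\ge A$, the variables $X(v)$ are uniformly bounded in $L^3$.

Take any sequence $v=v_n\in\mathcal I$, and let $S_k=x_1+\dots+x_k$. By (12), $P(e_{n_v}>v)\to0$. The range of $S$ on $[0,n_v]$ is $O_P(\sqrt A/v)=o_P(\lambda)$. So, by (6), with probability tending to one the set $\{k\le n_v:e_k>v\}$ equals $\{1,\dots,q\}$ for some $0\le q<n_v$.

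On this event Lemma 1 gives $S_q-S_k\ge\zeta_q-\zeta_k$ for all $0\le k\le n_v$. Here $\zeta_q=\lambda$ if $q\ge1$, and $\zeta_0\ge U_0$ if $q=0$. By (b),
$$S_q\ge\max_{0\le k\le n_v}S_k-(\lambda-U_0)=\max_{0\le k\le n_v}S_k-o_P(1/v).$$

Since $d/v\to1$, Donsker's theorem shows that $vS_{\lfloor z/v^2\rfloor}$ converges weakly on compact sets to $B(z)-z$, where $B$ is Brownian motion. Tight near-maximizers converge in law to the maximizer of a continuous limit process when that maximizer is unique (van der Vaart and Wellner, 1996, Theorem 3.2.2). Hence
$$X(v)\Rightarrow\tau=\arg\max_{z\ge0}\{B(z)-z\}.$$
The density of $\tau$ is $2E(Z/\sqrt z-1)_+$, with $Z$ standard normal (Groeneboom, 1983, Corollary 2.1). Thus $E\tau=1/2$.

Now take a second sequence $v'\in\mathcal I$ with $v'\ge Av$. On compact sets, the rescaled walk for $v'$ uses only the first $\lceil1/(vv')\rceil$ errors. Setting these steps to zero changes the rescaled walk for $v$ by $o_P(1)$. So $(X(v),X(v'))$ converges in law to two independent copies of $\tau$.

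By the $L^3$ bound, $EX(v)\to1/2$ uniformly on $\mathcal I$, and $\operatorname{Cov}\{X(v),X(v')\}\to0$ uniformly over $v'\ge Av$. Let $\Lambda=\log\{a_{\rm L}/(A^2h)\}$. The integral then has mean $\{1+o(1)\}\Lambda$ and variance $o(\Lambda^2)+O(\Lambda\log A)=o(\Lambda^2)$.

To compare $\Lambda$ with (2), note that
$$1\le h\sqrt\ell\le2+\sqrt\ell/\lambda+|m|\sqrt\ell.$$
If $\sqrt\ell>\lambda$, then $\lambda_1\lambda<1$ and $R\ge c\ell/\lambda^2$. If $|m|\sqrt\ell>2$, then $|m|>2\lambda_1$ and $R\ge\ell m^2/4$. Hence $h\sqrt\ell\le C(1+\sqrt R)$, and $\Lambda=\log(a_{\rm L}\sqrt\ell)+o(R)$. Treating the right end in the same way, we obtain
$$\int_{Ah}^12v\,\#\{k:e_k>v\}\,dv\approx\sum_{j'\sim j:\ \nu_{j'}>\nu_j}\log\{(1\wedge a_{jj'})\sqrt\ell\}.\tag{14}$$
Reflection supplies the terms for the lower neighbours.

It remains to treat $\sum Y_k^2$. For $v\le Ah$ we have $u(v)=o(\rho_n)$. The steps are therefore those of Lemma 3, with $\alpha=\alpha_j$ and $d=v+\alpha$.

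**Step 3: Case I.** Here constants may also depend on the bound for $b/\lambda^2$. We have $r\asymp\sqrt b$ and $h\asymp\lambda_1+|m|+b^{-1/2}$. Let $\beta=(m-\alpha)_+$, so that $\beta\le h$ and $b\beta^2\le R$. Then
$$E\sum_k(Y_k-\beta)^2=\int_0^{Ah-\beta}2w\sum_kP(e_k>\beta+w)\,dw+\int_0^\beta2w\sum_kP(e_k\le\beta-w)\,dw.$$

In the first integral $d=w+\max(m,\alpha)$. The last term of Lemma 2 contributes $O(1)$. The other two terms occur only if $m\ge0$. With $\gamma=\max(m,\alpha)+b^{-1/2}$, they contribute at most
$$C\int_0^{Ah}\frac{w\,dw}{(w+\gamma)^2}\le C\log(1+Ah/\gamma).$$
If $\alpha=\lambda_1$, then $h\le C\gamma$. If $\alpha=-\lambda_1$, then $\lambda_1\le\beta$, so $h/\gamma\le C(1+\sqrt b\,\beta)$. In either case the contribution is $O(\log A+\log R)$.

In the second integral $d=m-w$, and we use the reversed form of Lemma 2. Its first two terms occur only if $m\le0$, and then $|d|\ge w$. So the sum of the probabilities is at most $C\min(b,w^{-2})$, and the integral is $O(\log R)$.

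Thus $E\sum_k(Y_k-\beta)^2=o(R)$. The Cauchy–Schwarz inequality gives $\sum_kY_k^2\approx b\beta^2$. Adding the reflected quantity gives $b(m-\lambda_1\operatorname{sgn}\nu)^2$ for a nonzero block and $b(|m|-\lambda_1)_+^2$ for a zero block. The last term of (2) is $O(1)$ in this case.

**Step 4: Case II.** Now $r=\lambda$, $m=o(1/\lambda)$, $bm^2\to0$ and $h\asymp\lambda_1+1/\lambda$. Put
$$\omega=2\lambda\theta(0,\alpha)=\pm\omega_n,\qquad M=\frac{bD(\omega)}{8\lambda^2}.$$
For a zero block, $M$ and its reflected counterpart add up to $bD(\omega_n)/(4\lambda^2)$. For a nonzero block, the identity $D(w)+D(-w)=\pi^2/3+w^2/2$ shows that they add up to
$$\frac{\pi^2b}{24\lambda^2}+\{1+o(1)\}b\lambda_1^2.$$
In both cases the sum equals the non-logarithmic part of (2) up to $o(R)$. In particular $M=O(R)$, and it suffices to show that $\sum Y_k^2\approx M$.

Let $N=\lceil A\lambda^2\rceil=o(b)$. For $N<k\le b-N$, define $\overline W_k(v)$ like $W_k$, but restart both walks from $+\lambda$ and use only the $N$ steps on each side of $k$. Define $\underline W_k(v)$ similarly, starting from $-\lambda$. Both are nonincreasing in $v$. By monotonicity of the recursions and Lemma 1,
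$$\underline Z_k:=\int_0^{Ah}2vI(\underline W_k>0)\,dv\ \le\ Y_k^2\ \le\ \overline Z_k:=\int_0^{Ah}2vI(\overline W_k\ge0)\,dv.$$
By Lemma 3, (10) and the monotonicity of $G$, both bounds have expectation
$$\{1+o(1)\}\int_0^\infty2vG(\omega+4\lambda v)\,dv=\{1+o(1)\}\frac{D(\omega)}{8\lambda^2}.$$
The range $v>Ah$ is negligible here. It contributes at most $C\lambda^{-2}e^{-cA(1+\lambda\lambda_1)}$, while $D(\omega)\ge e^{-5\lambda\lambda_1}$.

The variables $\underline Z_k$ are $2N$-dependent, so $\operatorname{Var}(\sum\underline Z_k)\le(4N+1)b\,E\overline Z_k^2$. It remains to bound this variance and the contribution of the $2N$ end sites. Passing to a subsequence, we distinguish two cases.

If $\omega\le1$, then $M\asymp bh^2$. The variance is $O(A^5\lambda^2bh^4)=o(M^2)$, and the end sites contribute at most $2N(Ah)^2=o(M)$.

If $\omega>1$, then $\alpha=\lambda_1\asymp h$, and
$$E\overline Z_k^2\le C\int_0^\infty v^3G(\omega+3\lambda v)\,dv\le C\lambda^{-4}D(\omega).$$
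The variance is therefore $O(AM)=o(R^2)$. By Lemma 2 with $d=v+\lambda_1\ge v+m$, the expected contribution of the end sites is at most
$$C\int_0^{Ah}v\,(\lambda_1^{-2}+Ne^{-c\lambda v})\,dv=O(A^2)=o(R).$$

Thus $\sum Y_k^2\approx M$. Together with (11), (14), Step 3 and reflection, this proves $\sum_ke_k^2\approx R$.

**Step 5: the original scale.** Given $\delta>0$, choose $v_0>0$ such that $|\min(u^2,1)-\sigma^2\psi(u)^2|\le\delta\psi(u)^2$ whenever $|\psi(u)|\le v_0$. Then
$$\Big|T_n-\sigma^2\sum_ie_i^2\Big|\le\delta\sum_ie_i^2+C\,\#\{i:|e_i|>v_0\}.\tag{15}$$
By (12), (13) and reflection, the expected count within a block is at most $Cv_0^{-2}+Cbe^{-crv_0}=o(R)$. Summing over blocks and letting $\delta\to0$ proves the first assertion.

Under (C) we have $P(\Omega)\to1$. Since $J_0=o(R_n)$, either (8) or (9) gives $Q_n-T_n=o_P(R_n)$. This proves the second assertion. $\square$

### Proof of Corollaries 1 and 2

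The next lemma shows that, in these two settings, a tuning sequence with small risk must satisfy (B).

**Lemma 4.** *Fix $c_0\in(0,1]$. Let a block of length $b\to\infty$ have level $\nu\ge c_0$. Suppose each of its neighbours is lower by at least $c_0$ and has length at least $c_0b$. If the sites in the block or within distance $c_0b/2$ of it contribute $o(b)$ to $ET_n$, then $\lambda_1+\lambda/b+1/\lambda\to0$.*

*Proof.* Fix $0<u<c_0/2$, and put $t=\nu-u>0$. Only $o_P(b)$ of these sites have $|\hat\mu_i-\mu_i^0|\ge u$. So $\hat\mu$ crosses $t$ upward within $o_P(b)$ of the left end of the block, and downward within $o_P(b)$ of its right end. If one of these ends is an end of the sample, use that end in place of a crossing. Summing $\zeta_i-\zeta_{i-1}$ between the two positions, Lemma 1 gives
$$\lambda\le b\{-\psi(-u)-\lambda_1+(1+\lambda_1)o_P(1)\}.$$
Letting $u\to0$ shows that $\lambda_1+\lambda/b\to0$.

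Suppose $\lambda\le C_0$ along a subsequence, and take $u>0$ with $F(u)<1$. If $\varepsilon_k>u$ at all sites within distance $4C_0+1$ of an interior site $i$, then $W_i>0$ at level $\nu+u$, so $\hat\mu_i>\nu+u$. This event has probability bounded away from zero, which contradicts the assumption on the risk. $\square$

*Corollary 1.* Constants may depend on $\mu$. Apply Lemma 4, after reflection if necessary, to a block with the largest $|\nu_j|$. It shows that every tuning sequence with $ET_n=O(\log n)$ satisfies (B).

Assume (B), and let $Z=n\lambda_1^2+n/\lambda^2+\lambda^2/n\ge2$. The logarithmic terms of $R_n$ add up to $(J_0-1)\log n+O(\log Z)$. The other terms add up to at most $CZ$. They are at least $cZ$, because the chosen block has $|m_j-\lambda_1\operatorname{sgn}\nu_j|\ge\lambda_1+\lambda/b_j$. Hence
$$cZ-C\le R_n-(J_0-1)\log n\le CZ.$$
Condition $Z=o(\log n)$ implies (B) and (C). All the claims now follow from Theorem 2. $\square$

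*Corollary 2.* Let $\Lambda=\log(n/K_0)=L_n+\log b\to\infty$, and note that $L_n\ge\log2$. The tuning (3) satisfies (B), with $2\lambda/b=\lambda_1$ and $\omega_n\ge4\lambda_1\lambda=L_n$.

In (2), each nonzero block then has squared bias $4b\lambda_1^2=2L_n$, and the zero blocks have none. The logarithmic terms add up to at most $2K_0\log b+O(K_0)$, and the fluctuation terms add up to $O(K_0)$. So $R_n\le2K_0\Lambda+O(K_0)$.

Conversely, suppose $ET_n=o(K_0b)$. Lemma 4, applied to the nonzero block with the smallest local risk, gives (B). Let $Z=b(\lambda_1+2\lambda/b)^2$ be the squared bias of one nonzero block. Then
$$Z\ge8\lambda_1\lambda=\{2-o(1)\}\omega_n.$$
To bound $R_n$ from below, we may assume $R_n\le3K_0\Lambda$. Then $Z\le3\Lambda$, so $\ell_j\ge b/(3\Lambda)$ and $4\lambda^2\le3b\Lambda$. The logarithmic terms therefore add up to at least $2K_0\{\log b-O(\log\Lambda)\}$.

The zero blocks contain at least $n/2$ sites, so their fluctuation term forces $e^{-\omega_n}\le D(\omega_n)\le18\Lambda^2e^{-L_n}$. Thus $\omega_n\ge L_n-O(\log\Lambda)$, and $R_n\ge\{2-o(1)\}K_0\Lambda$.

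Since $K_0\Lambda=o(K_0b)$, Theorem 2 gives the value of the infimum. The extra assumptions imply (C), which gives the claim about $Q_n$. Finally, if $\lambda_1=0$ and $ET_n=o(K_0b)$, then (B) holds and
$$R_n\ge\frac{4K_0\lambda^2}b+\frac{\pi^2n}{24\lambda^2}\ge\pi\Big(\frac{2nK_0}{3b}\Big)^{1/2}.\qquad\square$$

### Proof of Theorem 3

*Upper bound.* Under (3), $\gamma_j\le\lambda_1$ for every block and $\mathcal V_n=O(K_0\log b)$, uniformly over $\Theta(K_0,b)$. By (7) and reflection,
$$|e_i|\le2\lambda_1I(\mu_i^0\ne0)+\xi_i,\qquad E\sum_i\xi_i^2=O(K_0\log b)=o(K_0L_n).$$
Minkowski's inequality gives $E\sum e_i^2\le\{1+o(1)\}4\lambda_1^2K_0b=\{2+o(1)\}K_0L_n$. Since $\lambda_1\to0$, the count in (15) is eventually at most $4v_0^{-2}\sum\xi_i^2$. The upper bound follows.

*Lower bound.* We use the independent blocks prior from sparse normal means theory (Johnstone, 2019, Chapter 8). Fix $0<\gamma<\gamma'<1$, and put $u=\sigma(2\gamma L_n/b)^{1/2}\to0$.

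Form $K_0$ groups, each containing $N=\lfloor e^{L_n}/3\rfloor$ disjoint intervals of length $3b$. In each group, independently, choose one interval uniformly and set the signal to $u$ on its middle third. Set the signal to zero elsewhere. It then belongs to $\Theta(K_0,b)$.

An estimator may be assumed to take values in $[0,u]$, where the truncated loss is the squared loss. The Bayes risk of one group is thus at least $bu^2E(1-\pi_*)^2$, where $\pi_*$ is the posterior probability of the chosen interval.

Let $\mathcal L_l$ be the likelihood ratio of level $u$ against level zero on the middle third of interval $l$. For the chosen interval, $\log\mathcal L_l$ is a sum of $b$ independent copies of $(|\varepsilon_1+u|-|\varepsilon_1|)/\sigma$. Its mean is
$$b(u/\sigma+e^{-u/\sigma}-1)\sim\gamma L_n,$$
and its variance is at most $2\gamma L_n$. So this likelihood ratio is at most $e^{\gamma'L_n}$ with probability tending to one.

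By a change of measure, for each other interval the variable $\mathcal L_lI(\mathcal L_l\le e^{\gamma'L_n})$ has mean $1-o(1)$ and second moment at most $e^{\gamma'L_n}=o(N)$. By Chebyshev's inequality, the sum of these variables exceeds $N/2$ with probability tending to one. Hence $\pi_*\to0$ in probability, and the total Bayes risk is at least $\{2\gamma-o(1)\}\sigma^2K_0L_n$. Letting $\gamma\to1$ completes the proof. $\square$
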